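# A tower law for the thermodynamic cost of suddenly switched communication channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a finite channel whose input is switched suddenly and whose output relaxes completely between switches. For independent inputs, the entropy production is known to exceed the transmitted information. We determine what replaces this bound when the input has memory, optimizing over all such channels. For stationary inputs that are independent at distance $n$ or more, and log-likelihood ratios bounded by $E$, the largest thermodynamic efficiency is asymptotic to $E/\lambda_n(E)$ as $E\to\infty$, uniformly in $n$. Here $\lambda_n$ is obtained by inverting a tower of $n$ exponentials. The same function governs the least cost of sending independent messages of $B\to\infty$ nats, with $n\ge2$ symbols each and fixed error probability $\varepsilon$. For fixed $n$, this cost is asymptotic to $(1-\varepsilon)k_b$ times the $(n-1)$-fold logarithm of $B$. When $n-\ln^*B\to\infty$, it is asymptotic to $2\pi^2k_b\ln(1/\varepsilon)/(n-\ln^*B)^2$. A molecular zipper with polynomial relaxation time attains both laws. Under detailed balance the lower bounds on the cost of a message hold for arbitrary holding times, if the receiver reads the output once per message, at the end of a symbol.

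*Introduction*—How much entropy must be produced to send a message? Landauer showed that the answer can be arbitrarily small if the sender may deform a potential continuously and slowly [1]. Concrete signaling mechanisms cost much more, by amounts that depend on their physical details [2]. A useful general law must therefore come from a restriction that many devices share.

Freitas, Harunari and Esposito identified such a restriction: the input changes suddenly, and the output settles before the next change [3]. For independent inputs they proved that the entropy produced per use is at least $k_b$ times the mutual information. Related bounds appear in Refs. [4,5]. They motivate independence by the statistics of capacity-approaching codes [6]. A code designed to save dissipation, however, has a reason to correlate its symbols, because the cost is attached to switches. This leaves open the cost of communication in this class of channels.

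In this Letter we find that cost asymptotically, as a function of the number $n$ of symbols over which the sender can act in a correlated way. The price of $k_b$ per nat turns out to be special to $n=1$. With two symbols, a long message of $B$ nats can be sent at fixed error probability for a total cost of order $\ln B$. With three the cost is of order $\ln\ln B$, and so on. We prove that no channel in the class does better and obtain the leading constants. We also obtain the corresponding efficiency bound for stationary inputs and bounded log-likelihood ratios. Proofs are in the End Matter.

*Information theory*—A channel has finite input and output alphabets and transition probabilities $\pi_{y|x}$. Given the inputs $X_t$, the outputs $Y_t$ are independent. We use nats, set $k_b=1$, and write $\langle\cdot\rangle$ for averages. We consider two ways of operating a channel.

A *stationary input of range $n$* is a stationary process in which $X_0$ and $X_j$ are independent for each $j\ge n$. An example is any function of a sliding window of $n$ i.i.d. source symbols. Its information rate satisfies
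$$\bar I=\lim_{T\to\infty}\frac1T I(X_1^T;Y_1^T)\le I\equiv I(X_0;Y_0).$$

A *block code of length $n$* assigns $n$ input symbols to each of $M=e^B$ messages. Successive messages are independent and uniform, and their codewords are sent back to back. The receiver decodes each message from its $n$ outputs, with average error probability at most $\varepsilon$.

*Thermodynamic cost*—We adopt the assumptions of Ref. [3]: i) $\pi_{\cdot|x}$ is the steady state of a Markovian output system under input $x$; ii) this system relaxes completely during each symbol; iii) switches are instantaneous. Except in Theorem 3, we treat ii) as exact. The adiabatic/non-adiabatic decomposition [7] then bounds the entropy produced when $x'$ follows $x$:
$$\Sigma_{x\to x'}\ge D(\pi_{\cdot|x}\|\pi_{\cdot|x'}),\tag{1}$$
with equality under detailed balance. As in Ref. [3], only the dissipation of the output system is counted.

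The following estimate shows why memory matters. Suppose that an output state has been made likely and must now return to a background probability $e^{-E}$. By Eq. (1), doing this in one switch costs about $E$. Passing through an intermediate probability $a$ costs about $\ln(1/a)+aE$, which is $1+\ln E$ for $a=1/E$. The sender can make this intermediate stop only while it remembers which state it populated.

Optimizing over longer sequences of stops leads to the recursion
$$r_0=0,\qquad r_{j+1}=\exp(r_j-1+\lambda).\tag{2}$$
For $n\ge1$, $r_n$ increases continuously and without bound in $\lambda$, and $r_n<1$ at $\lambda=0$. For $E>0$ we can therefore define $\lambda_n(E)>0$ by
$$r_n=e^E\quad\text{at}\quad\lambda=\lambda_n(E).\tag{3}$$
It increases with $E$ and decreases with $n$, and $\lambda_1(E)=E+1$. Write $\ln^{(k)}$ for the $k$-fold logarithm, and $\ln^*E$ for the least $k$ with $\ln^{(k)}E\le1$.

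**Lemma 1.** *Let $E\ge1$.*

*(a) If $\ln^{(n-1)}E$ is defined and nonnegative, then $0\le\lambda_n(E)-\ln^{(n-1)}E\le1$.*

*(b) $\lambda_n(E)\to0$ if and only if $n-\ln^*E\to\infty$, and in that case*
$$\lambda_n(E)\sim\frac{2\pi^2}{(n-\ln^*E)^2}.$$
*Moreover, $\lambda_n(E)\ge c/n^2$ for an absolute constant $c>0$.*

*(c) If $E,E'\to\infty$ and $\ln E'\sim\ln E$, then $\lambda_n(E')\sim\lambda_n(E)$ uniformly in $n\ge2$.*

*Thermodynamic efficiency and its optimization*—For a stationary input, let $\Sigma_{\rm s}=\langle\Sigma_{X_0\to X_1}\rangle$ and $\eta=\bar I/\Sigma_{\rm s}$. We say that a channel has *contrast* at most $E$ if
$$\pi_{y|x}\le e^E\pi_{y|x'}\quad\text{for all }x,x',y.$$
For equilibrium outputs, $E$ bounds the dissipated work of any single switch, in thermal units. Let $\eta^*(n,E)$ be the supremum of $\eta$ over all such channels, of any size, and all stationary inputs of range $n$ with $\Sigma_{\rm s}>0$.

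**Theorem 1.** *Under i)–iii), as $E\to\infty$ and uniformly in $n\ge1$,*
$$\eta^*(n,E)=(1+o(1))\,\frac{E}{\lambda_n(E)}.\tag{4}$$
*In addition, with $g_n=2-2\cos\frac{\pi}{n+1}$, for all $n\ge1$ and $E>0$,*
$$\frac1{g_n}\le\eta^*(n,E)\le\frac{2+E}{\max\{1,2-E\}\,g_n}.\tag{5}$$
*Both statements also hold with $I$ in place of $\bar I$. The lower bounds are approached by two-state outputs obeying detailed balance.*

For $n=1$, the limits $E\to\infty$ and $E\to0$ give the values $1$ and $1/2$ of Ref. [3]. For $n=2,3,\dots$, the maximal efficiency instead grows as
$$\frac{E}{\ln E},\qquad\frac{E}{\ln\ln E},\qquad\dots$$
Correlations between neighboring symbols alone thus remove any channel-independent bound on $\eta$. Once $n$ is well beyond $\ln^*E$, further memory gives only a quadratic gain, $\eta^*\sim E(n-\ln^*E)^2/2\pi^2$.

The upper bounds also apply to any number of conditionally independent output units, each of contrast at most $E$. Indeed, $I$ is subadditive over such units and the relative entropy in Eq. (1) is additive.

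*The cost of a message*—We now drop the restriction on contrast and require that each message be decoded. Let $\Sigma^*(n,B,\varepsilon)$ be the infimum of the mean entropy production per message, over all finite channels and all block codes of length $n$. The switch between consecutive codewords is included.

**Theorem 2.** *Assume i)–iii) and fix $0<\varepsilon<1$. As $B\to\infty$, uniformly in $n\ge2$,*
$$1-\varepsilon-o(1)\le\frac{\Sigma^*(n,B,\varepsilon)}{\lambda_n(B)}\le\ln\frac1\varepsilon+o(1).\tag{6}$$
*The ratio tends to $1-\varepsilon$ if $\lambda_n(B)\to\infty$, and to $\ln(1/\varepsilon)$ if $\lambda_n(B)\to0$. In particular,*
$$\Sigma^*\sim\begin{cases}(1-\varepsilon)\ln^{(n-1)}B,&n\text{ fixed},\\[6pt]\dfrac{2\pi^2\ln(1/\varepsilon)}{(n-\ln^*B)^2},&n-\ln^*B\to\infty.\end{cases}\tag{7}$$

Equivalently, the longest message that fits a fixed dissipation budget is a tower of exponentials of height $n-O(1)$. For one terabyte, $B\approx5.5\times10^{12}$, the scale $\lambda_n(B)$ is about $30.3$, $4.3$, $1.9$ and $1.1$ for $n=2,3,4,5$.

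One might try to lower the cost by interrupting the relaxation. Under detailed balance this does not help a receiver that reads the state once.

**Theorem 3.** *Let the output be a finite Markov jump process that is irreducible and obeys detailed balance for each input. Use a block code of length $n$, holding its symbols for arbitrary positive times, which may depend on the message. Suppose that, in the stationary regime, each message is decoded with error probability at most $\varepsilon$ from the state at the end of one prescribed symbol. Then the long-run entropy production per message is at least $\Sigma^*(n,B,\varepsilon)$.*

*Zipper model*—The laws in Eq. (7) are attained by a variant of Kittel's molecular zipper [8]. Write the message as a template $w\in\{0,1\}^N$, with $N=\lceil\log_2M\rceil$. The output consists of $N$ two-state units $z_i$ and the number $k\in\{0,\dots,N\}$ of closed links. A closed link couples its unit to the template. For input $x=(w,a)$, the energy in thermal units is
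$$H(k,z)=J\sum_{i\le k}\mathbf 1[z_i\ne w_i]+V_a(k),\qquad J=2\ln N.\tag{8}$$
We choose $V_a$ so that the equilibrium law of $k$ is
$$P_a=(1-\mu)\big[(1-a)\delta_0+a\,\delta_N\big]+\mu U,\qquad\mu=(Nn)^{-2},\tag{9}$$
where $U$ is uniform on $\{0,\dots,N\}$. The zipper is thus almost always fully open or fully closed.

A codeword keeps $w$ fixed and takes $a$ through $n$ values derived from Eq. (2). The receiver reports $z$ at the first reading in which the zipper is fully closed. The last value of $a$ is small, so the template is almost always replaced while it is decoupled. With the single-unit and single-link moves of Appendix F, the relaxation time is $O(N^4n^2)$.

*Discussion*—Dividing a quench into optimal steps is a classical problem, whose many-step limit is governed by thermodynamic length [9]. Pavlichin and Weissman studied optimal chains of relative entropies, including their stationarity conditions and geodesic limit [10]. Equation (2) is a stationarity condition of this type, with an added multiplier. The additional task here is to turn chain estimates into sharp bounds over all channels and codes, and over inputs restricted only by pairwise independence. The recursion also counts labeled trees of bounded height [11], and Lemma 1(b) uses the standard passage time through a tangent bottleneck [12].

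Rolandi, Abiuso and Perarnau-Llobet showed that interactions can make the dissipation of slowly driven systems subextensive [13]. The zipper uses a collective effect of this kind, together with Bennett's idea of undoing a copy while the original is still available [14]. Theorem 2 shows how far these ideas can go with few switches. The quadratic regime is related to the tradeoff between power, precision and speed for slow signals [15]. That predictable inputs can be cheaper to track was noted by Still *et al.* [16]. Our rare pulses follow Verdú's approach to capacity per unit cost [17], and our coding converse compares codewords with a common reference law, as in Ref. [18].

Equations (4) and (6) are asymptotic, and we have not optimized their error terms. When $\lambda_n(B)$ is of order one, Theorem 2 brackets the constant without determining it. The costs of the encoder, controller and decoder lie outside the model, so the constructions show what the channel itself requires and do not describe a complete device.

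## End Matter

### Appendix A: Chains of switches

Let $d(a,b)=a\ln(a/b)-a+b\ge0$, so that $D(p\|p')=\sum_yd(p_y,p'_y)$. This function is convex and homogeneous, hence subadditive. In particular, $d(a+f,b+f)\le d(a,b)$ for $f\ge0$.

The function $s\mapsto d(s^2,1)$ and its derivative vanish at $s=1$, and its second derivative is $4+4\ln s$. Taylor's formula and $\ln s\ge1-1/s$ give
$$\max\Big\{1,\,2-\ln_+\frac ba\Big\}\le\frac{d(a,b)}{(\sqrt a-\sqrt b)^2}\le2+\ln_+\frac ab,\tag{A1}$$
where $\ln_+=\max\{\ln,0\}$.

**Lemma 2.** *Let $h>0$, $L=e^h$ and $1\le m\le n$. For positive $b_0,\dots,b_{m+1}$,*
$$\sum_{j=0}^md(b_j,b_{j+1})\ge\Big(\lambda_n(h)-\frac1L\Big)\sum_{j=1}^mb_j-L(b_0+b_{m+1}).$$

*Proof.* For $r>0$, the inequality $d(a,rb)\ge0$ reads $d(a,b)\ge a\ln r+b(1-r)$. Apply it with $r=1/L$ at $j=0$, and with the $r_j$ of Eq. (2) for $\lambda=\lambda_n(h)$ at $j\ge1$. In the sum, $b_1$ has coefficient $\lambda-1/L$. For $2\le j\le m$, the coefficient of $b_j$ is $\ln r_j+1-r_{j-1}=\lambda$. The end coefficients are $-\ln L$ and $1-r_m$. Both are at least $-L$, since $r_m\le r_n=L$. ∎

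**Lemma 3.** *For $l\ge2$ and positive $b_0,\dots,b_l$,*
$$\sum_{j=0}^{l-1}d(b_j,b_{j+1})\ge\kappa_l\big(\sqrt{b_0}-\sqrt{b_l}\big)^2,\qquad\kappa_l=\frac{2(1-1/l)^2}{l+2\ln l}.$$

*Proof.* Put $s_j=\sqrt{b_j}$. Each decreasing step costs at least $2(s_j-s_{j+1})^2$ by (A1). If $s_l\le s_0$, the claim follows from Cauchy–Schwarz.

If $s_l>s_0$, replace $s_j$ by its running maximum, clipped to $[s_0+(s_l-s_0)/l,\ s_l]$. No term increases, because for $a\le b$ the quantity $d(a,b)=\int_a^b\ln(b/v)\,dv$ is monotone in the interval $[a,b]$. The numbers $x_j=\ln(s_{j+1}/s_j)$ are now nonnegative and sum to at most $\ln l$. By (A1), step $j$ costs at least $2(s_{j+1}-s_j)^2/(1+2x_j)$. Cauchy–Schwarz completes the proof. ∎

We also use Fejér's inequality [19]: a real positive-definite sequence with $\rho_j=0$ for $|j|\ge n$ satisfies $\rho_1\le\rho_0\cos\frac\pi{n+1}$. Applied to the subsequence $(\rho_{lj})_j$, it gives
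$$2(\rho_0-\rho_l)\ge g_{\lceil n/l\rceil}\,\rho_0.\tag{A2}$$
For $n\ge2$, take $l=\lceil\sqrt n\rceil$ and define
$$\gamma_n=\frac{\kappa_l\,g_{\lceil n/l\rceil}}{l}\sim\frac{2\pi^2}{n^2}\qquad(n\to\infty).\tag{A3}$$

### Appendix B: The tower recursion

*Proof of Lemma 1(a).* The numbers $v_j=r_j+\lambda$ satisfy $v_{j+1}=e^{v_j-1}+\lambda\le e^{v_j}$, because $\lambda\le v_j\le e^{v_j-1}$. Since $v_0=\lambda$ and $v_n\ge e^E$, this gives the lower bound. If $\lambda\ge1$, then $r_1=e^{\lambda-1}$ and $r_{j+1}\ge e^{r_j}$, which gives the upper bound. For $\lambda<1$ the upper bound is immediate.

*Proof of (b).* With $x=r-1$, one iteration advances $x$ by $\phi(x)=e^{x+\lambda}-1-x$. Fix a small $\delta>0$ and let $\lambda\le\delta^2$. For $|x|\le2\delta$,
$$\phi(x)=(1+O(\delta))(\lambda+x^2/2),\qquad\phi'(x)=O(\delta).$$
Each step in this region therefore contributes $1+O(\delta)$ to $\int dx/\phi$. Crossing $[-\delta,\delta]$ takes $(1+O(\delta))\pi\sqrt{2/\lambda}+O_\delta(1)$ steps. The rest of the range $0\le r\le4$ takes $O_\delta(1)$ steps.

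For $r_j\ge4$ we have $2e^{r_j/2}\le r_{j+1}\le e^{r_j}$, so reaching $e^E$ takes another $\ln^*E+O(1)$ steps. Hence
$$n-\ln^*E\sim\pi\sqrt{2/\lambda}\qquad(\lambda\to0),$$
uniformly in $E\ge1$. If instead $\lambda$ is bounded below, then $r_{j+1}\ge r_j+\lambda$ and the same lower growth estimate bound $n-\ln^*E$ from above. All the claims in (b) follow.

*Proof of (c).* By induction, each $r_j$ is convex in $\lambda$. Thus $\ell(\lambda)=\ln r_{n-1}=r_{n-2}-1+\lambda$ is convex, with $\ell(0)<0$. At $\lambda=\lambda_n(E)$ we have $r_{n-1}=E+1-\lambda$ and $\lambda\le\lambda_2(E)\le1+\ln E$. So $\ell(\lambda)\sim\ln E$, uniformly in $n\ge2$. Taking $E'\le E$ and $\lambda'=\lambda_n(E')$, convexity gives
$$1\ge\lambda'/\lambda\ge\ell(\lambda')/\ell(\lambda)\to1.\qquad∎$$

*The optimal pulse.* For $\lambda=\lambda_n(E)$, define $\alpha_1,\dots,\alpha_n>0$ by $\alpha_{j+1}=\alpha_j/r_j$ and $\sum_j\alpha_j=1$. Multiplying $\ln r_j=r_{j-1}-1+\lambda$ by $\alpha_j$ and summing over $j\le n$ gives
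$$\sum_{j<n}\alpha_j\ln\frac{\alpha_j}{\alpha_{j+1}}+(E+1)\alpha_n=\lambda.\tag{B1}$$

We need two more properties. First, $\ln\alpha_j$ is concave in $j$, since $r_j$ increases. Let $\hat\alpha=\max_j\alpha_j$, and let $N_i$ count the indices with $\alpha_j\ge e^{-i}\hat\alpha$. Concavity gives $N_i\le2iN_1$, and normalization gives $N_1\hat\alpha\le e$. Therefore
$$\sum_j\alpha_j\ln\frac{\hat\alpha}{\alpha_j}\le\sum_{i\ge1}i\,e^{1-i}\hat\alpha N_i\le2e^2\sum_{i\ge1}i^2e^{-i}<30.\tag{B2}$$

Second, $\alpha_n\le\alpha_1$ for all $n\ge2$ once $E$ is large. Indeed, convexity of the exponential gives $r_{j+1}-r_j\le r_{j+1}(r_j-r_{j-1})$, so
$$\frac{\alpha_1}{\alpha_n}=\prod_{j=1}^{n-1}r_j\ge r_{n-1}-r_{n-2}\ge r_{n-1}-\ln r_{n-1}-1,$$
and $r_{n-1}\ge E-\ln E$. With the cyclic convention $\alpha_{n+1}=\alpha_1$, Eq. (B1) then yields
$$\sum_{j=1}^nd(\alpha_j,\alpha_{j+1})+E\alpha_n\le\lambda.\tag{B3}$$

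### Appendix C: Upper bounds in Theorem 1

For each output $y$ of positive probability, put $c_y=\langle\sqrt{\pi_{y|X_0}}\rangle^2$ and $u_t=\pi_{y|X_t}/c_y$. Then $\langle\sqrt{u_t}\rangle=1$ and $u_t\le e^E$. Define
$$F=\langle d(u_0,1)\rangle,\qquad S=\langle d(u_0,u_1)\rangle,\qquad V=\langle(\sqrt{u_0}-1)^2\rangle.$$
The mean of $p$ minimizes $c\mapsto\langle d(p,c)\rangle$, so $I\le\sum_yc_yF$. Equation (1) gives $\Sigma_{\rm s}\ge\sum_yc_yS$. It suffices to bound $F$ in terms of $S$ for each $y$.

*Quadratic bounds.* The autocovariance of $\sqrt{u_t}$ vanishes at lags of $n$ or more. Equations (A1) and (A2) give
$$F\le(2+E)V,\qquad S\ge\max\{1,2-E\}\,g_nV\ge V/n^2.\tag{C1}$$
This proves the upper bound in Eq. (5).

Averaging Lemma 3 and using (A2) gives $S\ge\gamma_nV$. For $n>\ln E$, Lemma 1(b) shows that $\lambda_n(E)\sim\gamma_n$ as $E\to\infty$. The upper bound in Eq. (4) follows in this range. For $n=1$ it follows from the bound $I\le\Sigma_{\rm s}$ of Ref. [3], which uses only the independence of $X_0$ and $X_1$.

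It remains to treat $2\le n\le\ln E$. Set
$$h=E/\ln^4E,\qquad L=e^h,\qquad\lambda'=\lambda_n(h)-3/L.\tag{C2}$$
By Lemma 1(b,c), $\lambda'\sim\lambda_n(E)$ uniformly in this range. Define a local background level
$$b_t=\max_{0\le i\le n}\ \min_{t+i-n\le s\le t+i}u_s,$$
and call $t$ a *peak* if $u_t>L^2b_t$.

*Peaks are costly.* For a peak $t$, let $J_t$ be the maximal interval containing $t$ on which $u>b_t$. By the definition of $b_t$, it has at most $n$ points. Its two outer neighbors have $u\le b_t<u_t/L^2$. By Lemma 2, the steps that touch $J_t$ cost at least $\lambda'\sum_{s\in J_t}u_s$.

Two such intervals that overlap or are adjacent must be nested, because both are components of superlevel sets of $u$. The maximal intervals therefore cover all peaks and use disjoint sets of steps. Hence
$$\lambda'\sum_{t=1}^Tu_t\,\mathbf 1[t\text{ is a peak}]\le\sum_{t=-n}^{T+n}d(u_t,u_{t+1}).$$
Averaging and letting $T\to\infty$,
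$$\langle u_0\,\mathbf 1[0\text{ is a peak}]\rangle\le S/\lambda'.\tag{C3}$$

*Other large values are rare.* If $u_0>L^8$ and $0$ is not a peak, then $u_0\le L^2b_0$ and $b_0>L^6$. Also, $b_0\le\min\{u_{i-n},u_i\}$ for some $0\le i\le n$. For each fixed $i$ these two variables are independent. Therefore
$$\begin{aligned}\langle u_0\,\mathbf 1[u_0>L^8,\ 0\text{ is not a peak}]\rangle&\le(n+1)L^2\,\langle u_0\mathbf 1[u_0>L^6]\rangle\Pr(u_0>L^6)\\&\le4(n+1)V/L.\end{aligned}\tag{C4}$$
The last step uses $u\le4(\sqrt u-1)^2$ for $u\ge4$, and Markov's inequality for $\sqrt{u_0}$.

*Conclusion.* For $u\le L^8$, Eq. (A1) gives $d(u,1)\le(2+8h)(\sqrt u-1)^2$. For $L^8<u\le e^E$ we have $d(u,1)\le Eu$. Combining these with (C1), (C3) and (C4),
$$F\le\Big[\frac E{\lambda'}+(2+8h)n^2+\frac{8n^3E}L\Big]S.$$
The last two terms in the bracket are $O(E/\ln^2E)$. They are negligible relative to $E/\lambda_n(E)$, because $\lambda_n(E)\le1+\ln E$. This completes the upper bound in Eq. (4). ∎

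### Appendix D: Lower bounds in Theorem 1

Let $v_t>0$ be a function of the last $n$ symbols of a finite-valued i.i.d. source, with $\max v/\min v\le e^E$. Use $X_t=v_t$ as the input of a two-state equilibrium channel with $\pi_{1|v}=\delta v$. For small $\delta$ its contrast is at most $E$, and
$$I=\delta\langle d(v_0,\langle v\rangle)\rangle+O(\delta^2),\qquad\Sigma_{\rm s}=\delta\langle d(v_0,v_1)\rangle+O(\delta^2).$$

We check that $I-\bar I=I(Y_0;Y_{<0})$ is $O(\delta^2)$. The outputs up to time $-n$ are independent of $v_0$. Whatever the inputs, the next $n-1$ outputs are all zero with probability $1-O(\delta)$, and observing this changes the conditional mean of $v_0$ by $O(\delta)$. So the conditional mean of $v_0$ given $Y_{<0}$ has variance $O(\delta)$. Bounding relative entropy by $\chi^2$ gives the claim. Letting $\delta\to0$,
$$\eta^*(n,E)\ge\frac{\langle d(v_0,\langle v\rangle)\rangle}{\langle d(v_0,v_1)\rangle}.\tag{D1}$$

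For Eq. (5), take independent fair signs $\xi_t$ and
$$v_t=1+\beta\sum_{j=1}^n\sin\frac{\pi j}{n+1}\ \xi_{t-j+1}.$$
Its lag-one correlation is $\cos\frac\pi{n+1}$, so the ratio in (D1) tends to $1/g_n$ as $\beta\to0$.

For Eq. (4), take the pulse of Appendix B and the background $f=\hat\alpha/(e^E-1)$. Mark each time independently with probability $p$. Set $v_t=f+\alpha_j$ if the latest mark was at $t-j+1$ with $j\le n$, and $v_t=f$ otherwise. Then $\max v/\min v=e^E$.

To first order in $p$, only isolated pulses contribute to (D1). Each contributes $\sum_jd(f+\alpha_j,f)$ to the numerator. By (B2),
$$\sum_jd(f+\alpha_j,f)\ge\sum_j\alpha_j\Big(\ln\frac{\alpha_j}f-1\Big)\ge\ln(e^E-1)-31.$$
For the denominator, use subadditivity and $d(f+\alpha_n,f)\le E\alpha_n$. Each pulse contributes at most
$$\alpha_1+\sum_{j<n}d(\alpha_j,\alpha_{j+1})+E\alpha_n=\lambda_n(E),$$
where the equality is (B1). Thus $\eta^*\ge[\ln(e^E-1)-31]/\lambda_n(E)$ for every $n$. ∎

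### Appendix E: Lower bounds in Theorem 2

Let $p_t^w$ be the output law at symbol $t$ of message $w$, and let $q=\langle p_n^W\rangle$. For independent messages $W$ and $W'$,
$$\langle D(p_n^W\|p_1^{W'})\rangle=\langle D(p_n^W\|q)\rangle+\langle D(q\|p_1^{W'})\rangle.$$
This extends the decomposition into mutual and lautum information used in Ref. [3]. Set $p_t^w=q$ for $t\le0$ and $t>n$. The cost per message then satisfies
$$\Sigma\ge\langle\Sigma_W\rangle,\qquad\Sigma_w=\sum_{t=0}^nD(p_t^w\|p_{t+1}^w),\tag{E1}$$
with equality under detailed balance. If the cost is finite, all these laws have the same support, to which we restrict.

Write $\lambda=\lambda_n(B)$. It suffices to consider sequences of codes with $B\to\infty$ and $\Sigma\le C\lambda$ for a constant $C$. Let $A_w$ be the decoding set of $w$ and $s_w$ its success probability. Put $\beta_w=q^{\otimes n}(A_w)$, so that $\sum_w\beta_w\le1$.

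Fix $K$. All but a fraction $C/K+o(1)$ of the messages satisfy $\Sigma_w\le K\lambda$ and $\beta_w\le e^{-B/2}$. We show that, uniformly over these messages,
$$s_w\le\Sigma_w/\lambda+o(1),\tag{E2}$$
$$s_w\le1-e^{-\Sigma_w/\lambda}+o(1)\quad\text{if }\lambda\to0.\tag{E3}$$
The required lower bounds follow by averaging over $w$, applying Jensen's inequality to (E3), and letting $K\to\infty$. We drop the superscript $w$.

*Case $n\le\ln B$.* Define $L$ and $\lambda'$ by (C2) with $E=B$. Let
$$G=\Big\{y:\sum_{t=1}^np_t(y)>L^2q(y)\Big\},\qquad a_t=p_t(G).$$
Applying Lemma 2 to each $y\in G$ gives $\Sigma_w\ge\lambda'\sum_{t=1}^na_t$. If no output falls in $G$, the likelihood ratio relative to $q^{\otimes n}$ is at most $L^{2n}=e^{o(B)}$. Hence
$$s_w\le1-\prod_{t=1}^n(1-a_t)+L^{2n}\beta_w=1-\prod_{t=1}^n(1-a_t)+o(1).$$
This proves (E2).

If $\lambda\to0$, then $(\sqrt{a_t}-\sqrt{a_{t+1}})^2\le\Sigma_w\to0$. Also $a_0\le n/L^2\to0$, and $\sum_{t=1}^na_t$ is bounded. Climbing to a fixed positive height in such small steps would make that sum diverge, so $\max_ta_t\to0$. The product is therefore $\exp(-\sum_{t=1}^na_t)+o(1)$, which proves (E3).

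*Case $n>\ln B$.* Here $\lambda\sim\gamma_n\to0$. Put $\psi_t=\sqrt{p_t}-\sqrt q$. The sequence $\rho_j=\sum_t\psi_t\cdot\psi_{t+j}$ is positive definite and vanishes for $|j|\ge n$. Summing Lemma 3 over outputs and starting times, and using (A2), gives
$$\Sigma_w\ge\gamma_n\sum_t\|\psi_t\|^2.$$
Equation (A1) and Cauchy–Schwarz also give $\|\psi_t\|^2\le n\Sigma_w\to0$.

The Bhattacharyya overlap of $\bigotimes_tp_t$ and $q^{\otimes n}$ factorizes over $t$. Splitting it over $A_w$ and its complement, we obtain
$$e^{-\Sigma_w/2\lambda}-o(1)\le\prod_{t=1}^n\Big(1-\tfrac12\|\psi_t\|^2\Big)\le\sqrt{1-s_w}+\sqrt{\beta_w}.$$
This proves (E3), and hence (E2). ∎

### Appendix F: Calculations for the zipper

At fixed $k$, the partition function of the units is $(1+e^{-J})^k2^{N-k}$. It does not depend on $w$, so a single $V_a$ realizes Eq. (9) for all templates. Let $d_2(a,a')=d(a,a')+d(1-a,1-a')$. The chain rule and convexity give
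$$D(\pi_{\cdot|w,a}\|\pi_{\cdot|w',a'})\le d_2(a,a')+(a+\mu)NJ\,\mathbf 1[w\ne w'].$$
For a schedule $a_1,\dots,a_n$, with $a_{n+1}=a_1$, the cost per message is thus at most
$$\sum_{t=1}^nd_2(a_t,a_{t+1})+a_nNJ+\mu NJ.\tag{F1}$$
The last term is $o(\lambda_n(B))$ by Lemma 1(b). The error probability is at most
$$\prod_t(1-a_t)+n\mu+Ne^{-J}\le\prod_t(1-a_t)+2/N.$$
Put $\varepsilon'=\varepsilon-2/N$, and take the pulse $\alpha$ of Appendix B for $E=NJ$. By Lemma 1(c), $\lambda_n(NJ)\sim\lambda_n(B)$.

*General schedule.* Choose $a_t=1-e^{-c\alpha_t}$ with $c=\ln(1/\varepsilon')$, so that $\prod_t(1-a_t)=\varepsilon'$. The function $d$ is the relative entropy between Poisson laws with the given means. Data processing therefore gives $d_2(a_t,a_{t+1})\le c\,d(\alpha_t,\alpha_{t+1})$. Also $a_n\le c\alpha_n$. By (B3), the cost (F1) is at most $(c+o(1))\lambda_n(B)$. This is the upper bound in Eq. (6).

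*Schedule for $\lambda_n(B)\to\infty$.* Now $r_j\ge r_1\to\infty$, so $\alpha_t$ decreases and $\alpha_1\to1$. Choose $a_t=(1-\varepsilon')\alpha_t/\alpha_1$. The first reading alone has error probability at most $\varepsilon$. The terms $d(1-a_t,1-a_{t+1})\le(a_t-a_{t+1})^2/\varepsilon'$ sum to at most $2/\varepsilon'$. By (B3), the cost is at most $(1-\varepsilon+o(1))\lambda_n(B)$. Together with Appendix E, this proves Theorem 2. ∎

*Relaxation time.* Let each unit be resampled from its conditional equilibrium at rate one, and let $k\to k\pm1$ with Metropolis rates. Write $\mathcal E(f)$ for the Dirichlet form of a function $f(k,z)$, and $m_k,v_k$ for its mean and variance given $k$. The conditional law $\nu_k$ of $z$ is a product, so the Efron–Stein inequality bounds $\sum_kP_a(k)v_k$ by the resampling part of $\mathcal E(f)$.

The measure $\omega_k=\min\{\nu_k,\nu_{k+1}\}$ has mass at least $1/2$. Hence
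$$(m_k-m_{k+1})^2\le6\Big[v_k+v_{k+1}+\sum_z\omega_k(z)\big(f(k,z)-f(k+1,z)\big)^2\Big].$$
Since $P_a(k)\ge\mu/(N+1)$, the sum of the right-hand side over $k$ is at most $12(N+1)\mathcal E(f)/\mu$. The variance of $m_k$ is at most $N\sum_k(m_k-m_{k+1})^2$. Therefore
$$\operatorname{Var}f\le\big[1+12N(N+1)/\mu\big]\,\mathcal E(f),$$
and the inverse spectral gap is $O(N^4n^2)$.

### Appendix G: Incomplete relaxation

Shiraishi and Saito proved the following [20]. If a Markov jump process with constant rates obeys detailed balance with respect to $\pi$ and carries the law $p$ to $p'$, then
$$D(p\|\pi)-D(p'\|\pi)\ge D(p\|p').\tag{G1}$$

In the setting of Theorem 3, let $q$ be the stationary law of the output at block boundaries. Let $p_t^w$ be its law after symbol $t$, given only that the current message is $w$. Let $\pi_t^w$ be the equilibrium law for that symbol. Independence of the messages gives $p_0^w=q$, and stationarity gives $\langle p_n^W\rangle=q$.

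The Shannon entropy $\mathcal H$ of the output is bounded. The long-run entropy production thus equals the mean entropy flow, which is linear in the output law:
$$\begin{aligned}\Sigma&=\sum_{t=1}^n\Big\langle\sum_y\big(p_t^W(y)-p_{t-1}^W(y)\big)\ln\pi_t^W(y)\Big\rangle\\&=\sum_{t=1}^n\big\langle D(p_{t-1}^W\|\pi_t^W)-D(p_t^W\|\pi_t^W)\big\rangle+\mathcal H(q)-\langle\mathcal H(p_n^W)\rangle.\end{aligned}$$
The last two terms sum to $\langle D(p_n^W\|q)\rangle$. By (G1), $\Sigma\ge\langle\Sigma_W\rangle$, with $\Sigma_w$ defined as in (E1).

The right-hand side is exactly the cost of a completely relaxing equilibrium channel with inputs $(w,t)$ and steady states $p_t^w$. That channel gives the same decoder the same error probability. Hence $\Sigma\ge\Sigma^*(n,B,\varepsilon)$, which proves Theorem 3. ∎
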